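# On the Completeness of System $\mathcal A$ for Conditional Independence: A Direct Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Niepert, Van Gucht, and Gyssens that their inference system $\mathcal A$ is complete for the conditional independence (CI) implication problem relative to discrete probability measures. The conditioning set of an underivable statement is enlarged for as long as the statement remains underivable, and it may absorb variables from both sides of the statement. The resulting set specifies a countermodel consisting of one coin toss. The proof uses no reduction to elementary statements, no semi-lattices, no information theory, and no earlier result. We also recover (1) soundness and completeness for stable CI statements, (2) soundness and completeness for saturated CI statements, and (3) the characterization of derivability by semi-lattice inclusion.

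## 1 Introduction

Probabilistic models are usually specified through conditional independence assumptions, so one needs to know which further independences those assumptions force. This is the *probabilistic CI implication problem*. It has no finite axiomatization that is both sound and complete (Studený [14]), and it is undecidable (Li [6]). The semi-graphoid axioms (Pearl [11]) are sound but incomplete. Niepert, Van Gucht, and Gyssens [9] gave up soundness instead. Their main theorem [9, Theorem 8.3] says that a system $\mathcal A$ of six rules derives every valid implication. They also showed that $\mathcal A$ derives exactly the valid implications for saturated and for stable statements. These results were developed further in [4, 8, 10].

The proof in [9] has two halves. The syntactic half characterizes derivability by an inclusion of semi-lattices. It derives the composition rule, replaces each statement by its witness decomposition into elementary statements $I(a,b|C)$, shows that this preserves both closures and semi-lattices, and then runs a downward induction with a base case and three further cases. The semantic half obtains countermodels from multi-information functions, Möbius inversion, and a completeness theorem of Geiger and Pearl [3]. That half has a known shortcut through measures supported on two points. These correspond to the two-tuple relations of database theory (Sagiv et al. [12]), and the fact needed about them, our Lemma 3.2, is stated by Kenig and Suciu [5, Section 2.2]. The simplest earlier route known to us is this shortcut together with the syntactic half of [9].¹

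Our contribution is to shorten the syntactic half as well. We let the conditioning set absorb variables from the two sides of a statement. One short lemma, Lemma 3.4, then applies to arbitrary statements. Composition, witness sets, the two preservation results, and the base case all become unnecessary, and the three cases become two. For elementary statements, Lemma 3.4 is the induction step of [9, Theorem 3.8], and we owe its form to that proof. Choosing an extremal underivable statement is a standard device (Geiger and Pearl [3]).

The whole proof of the main theorem consists of Lemma 3.2, Lemma 3.4, and Theorem 4.1. Sections 5 to 7 recover the companion results.

¹ Our comparison is with the arguments in [9] and [5]. We cite the journal articles [4, 8, 10] for their results and have not checked their proofs against ours.

## 2 CI Statements and Inference Rules

We fix a finite set $S$ of variables. Juxtaposition denotes union, and a variable is identified with its singleton. All probability measures are joint distributions of the variables in $S$, with finite domains.

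**Definition 2.1.** A *CI statement* is an expression $I(A,B|C)$ with pairwise disjoint $A,B,C\subseteq S$. It is *saturated* if $ABC=S$. A measure $P$ *satisfies* it if
$$P(\mathbf c)\,P(\mathbf a,\mathbf b,\mathbf c)=P(\mathbf a,\mathbf c)\,P(\mathbf b,\mathbf c)$$
for all values $\mathbf a,\mathbf b,\mathbf c$ of $A,B,C$, and *violates* it otherwise. We write $\mathcal C\models c$ if every measure that satisfies all statements in the set $\mathcal C$ satisfies the statement $c$.

Figure 1 lists the rules of $\mathcal A$. A rule is applied only when all expressions in it are CI statements. We write $\mathcal C\vdash c$ if $c$ can be derived from $\mathcal C$ by these rules.

| Rule | Form |
|---|---|
| Triviality | $I(A,\emptyset\mid C)$ |
| Symmetry | $I(A,B\mid C)\to I(B,A\mid C)$ |
| Decomposition | $I(A,BD\mid C)\to I(A,D\mid C)$ |
| Contraction | $I(A,B\mid CD)\wedge I(A,D\mid C)\to I(A,BD\mid C)$ |
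| Strong union | $I(A,B\mid C)\to I(A,B\mid CD)$ |
| Strong contraction | $I(A,B\mid C)\wedge I(D,E\mid AC)\wedge I(D,E\mid BC)\to I(D,E\mid C)$ |

*Figure 1: System $\mathcal A$ of [9].*

Symmetry lets us apply each rule to either side of a statement, and we do so without comment. The *semi-graphoid axioms* are the first four rules together with *weak union*, $I(A,BD|C)\to I(A,B|CD)$.

## 3 Two-Point Measures and Residual Statements

In this section we associate a measure and a statement with a set $U$ of variables, and prove one lemma about each.

### 3.1 Two-Point Measures

**Definition 3.1.** Let $U\subseteq S$. Toss one fair coin with outcomes $0$ and $1$. Give every variable outside $U$ the outcome of the toss, and every variable in $U$ the value $0$. The resulting measure is denoted by $P_U$.

**Lemma 3.2** (see Kenig and Suciu [5]). *The measure $P_U$ violates $I(A,B|C)$ if and only if $C\subseteq U$, $A\not\subseteq U$, and $B\not\subseteq U$.*

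*Proof.* If $C\not\subseteq U$, then all variables are constant given $C$. If $A\subseteq U$ or $B\subseteq U$, then that side is constant. In these cases the statement holds. In the remaining case, the equation of Definition 2.1 fails at the all-zero values, where it reads $1\cdot\frac12=\frac12\cdot\frac12$. $\square$

### 3.2 Residual Statements

**Definition 3.3.** Let $c=I(A,B|C)$ and $C\subseteq U\subseteq S$. The *residual* of $c$ at $U$ is
$$c_U=I(A-U,\;B-U\mid U).$$

The set $U$ may meet $A$ and $B$. Note that $c_C=c$, and that $(c_U)_V=c_V$ for $V\supseteq U$.

**Lemma 3.4.** *Let $d=I(A,B|U)$ be a CI statement, and let $x,y$ be distinct variables outside $U$. Then*
$$\{\,I(x,y|U),\ d_{Ux},\ d_{Uy}\,\}\vdash d.$$

*Proof.* If neither $x$ nor $y$ lies in $AB$, this is strong contraction. Otherwise we may assume $x\in A$, after exchanging $x$ with $y$ and $A$ with $B$ as necessary. Wherever $y$ lies, we derive in turn
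$$
\begin{array}{ll}
I(x,B-y\mid Uy) & \text{by decomposition from } d_{Uy}=I(A-y,B-y\mid Uy),\\
I(x,By\mid U) & \text{by contraction with } I(x,y\mid U),\\
I(x,B\mid U) & \text{by decomposition},\\
I(A,B\mid U) & \text{by contraction with } d_{Ux}=I(A-x,B\mid Ux).\qquad\square
\end{array}
$$

## 4 General CI Statements - Completeness of $\mathcal A$

We can now prove the main theorem.

**Theorem 4.1.** *Let $\mathcal C$ be a set of CI statements, and let $c$ be a CI statement. If $\mathcal C\nvdash c$, then some $P_U$ satisfies $\mathcal C$ and violates $c$. Hence $\mathcal C\models c$ implies $\mathcal C\vdash c$.*

*Proof.* Let $c=I(A,B|C)$. Since $c_C=c$, there is a maximal set $U$ with $C\subseteq U\subseteq S$ and $\mathcal C\nvdash c_U$. By triviality, $A-U$ and $B-U$ are nonempty. So $P_U$ violates $c$ by Lemma 3.2.

Suppose that $P_U$ also violates some $I(X,Y|Z)\in\mathcal C$. By Lemma 3.2, $Z\subseteq U$, and there are $x\in X-U$ and $y\in Y-U$. Decomposition gives $\mathcal C\vdash I(x,y|Z)$, and strong union gives $\mathcal C\vdash I(x,y|U)$. By maximality of $U$, we have $\mathcal C\vdash c_{Ux}$ and $\mathcal C\vdash c_{Uy}$. Lemma 3.4 with $d=c_U$ now gives $\mathcal C\vdash c_U$, a contradiction. $\square$

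**Remark 4.2.** The proof gives completeness relative to every class of measures that contains the $P_U$, for instance the binary measures.

## 5 Stable CI Statements - Soundness and Completeness of $\mathcal A$

Strong union is not sound in general. In this section we show that $\mathcal A$ is sound as soon as strong union is sound on the given statements. Statements that survive every enlargement of the conditioning set were studied by Matúš [7] and by de Waal and van der Gaag [2].

**Definition 5.1.** The *enlargements* of $I(A,B|C)$ are the statements $I(A,B|W)$ with $C\subseteq W\subseteq S-AB$. A set $\mathcal C$ is *stable* if $\mathcal C\models e$ for every enlargement $e$ of a member of $\mathcal C$.

In [9] the enlargements are required to lie in the semi-graphoid closure. The semi-graphoid axioms are sound, so that requirement implies ours.

Given a measure $P$, let $H(A)$ be the Shannon entropy of its marginal on $A$. For arbitrary, possibly overlapping, subsets of $S$, the conditional mutual information is
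$$J(A,B|V)=H(AV)+H(BV)-H(ABV)-H(V).$$
We use two textbook facts (Cover and Thomas [1, Chapter 2]). First, $J\geq 0$. Second, $P$ satisfies a CI statement $I(A,B|V)$ if and only if $J(A,B|V)=0$. We also use the chain rule
$$J(A,BD|V)=J(A,D|V)+J(A,B|VD)\tag{1}$$
and an identity due to Studený [13]:
$$
\begin{aligned}
&J(D,E|V)+J(D,E|VAB)+J(A,B|VD)+J(A,B|VE)\\
={}&J(A,B|V)+J(A,B|VDE)+J(D,E|VA)+J(D,E|VB).
\end{aligned}\tag{2}
$$
Both follow by expanding $J$. With $h(X)=H(XV)$, each side of (2) equals
$$h(AD)+h(AE)+h(BD)+h(BE)-h(AB)-h(DE)-h(ABDE)-h(\emptyset).$$
Identity (1) and the two facts also give the soundness of the semi-graphoid axioms.

**Proposition 5.2.** *If $P$ satisfies all enlargements of members of $\mathcal C$, and $\mathcal C\vdash c$, then $P$ satisfies $c$.*

*Proof.* Call $I(A,B|C)$ *persistent* if $J(A,B|V)=0$ for all $V$ with $C\subseteq V\subseteq S$. It suffices to show that every derivable statement is persistent.

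Let $I(A,B|C)\in\mathcal C$ and $V\supseteq C$. By (1) with $D\subseteq B$, adding variables of $B$ to the conditioning set cannot increase $J(A,B|\,\cdot\,)$. The same holds for variables of $A$. Hence
$$0\le J(A,B|V)\le J(A,B\mid V-AB)=0,$$
so the members of $\mathcal C$ are persistent.

It remains to check that the rules preserve persistence. For triviality, symmetry, and strong union this is immediate. For decomposition and contraction it follows from (1) and $J\ge0$. For strong contraction, let $V\supseteq C$. Persistence of the three antecedents makes the right side of (2) vanish, so $J(D,E|V)=0$. $\square$

The next theorem contains [9, Theorem 9.2].

**Theorem 5.3.** *A set $\mathcal C$ is stable if and only if $\mathcal C\vdash c$ and $\mathcal C\models c$ are equivalent for every CI statement $c$.*

*Proof.* If $\mathcal C$ is stable, Proposition 5.2 gives soundness and Theorem 4.1 gives completeness. The converse holds because strong union derives all enlargements. $\square$

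## 6 Saturated CI Statements - Soundness and Completeness of $\mathcal A$

The result for saturated statements [9, Theorem 7.2] is now a special case. As in [8], the consequent may be arbitrary.

**Theorem 6.1.** *Let $\mathcal C$ be a set of saturated CI statements, and let $c$ be a CI statement. Then $\mathcal C\vdash c$ if and only if $\mathcal C\models c$.*

*Proof.* A saturated statement is its own only enlargement. So $\mathcal C$ is stable, and Theorem 5.3 applies. $\square$

The theorem of Geiger and Pearl, which is an input to the proof in [9], also follows from our argument. We obtain it in its later form with an arbitrary consequent.

**Theorem 6.2** (Geiger and Pearl [3]; Gyssens, Niepert, and Van Gucht [4]). *If $\mathcal C$ is a set of saturated CI statements and $\mathcal C\models c$, then the semi-graphoid axioms derive $c$ from $\mathcal C$.*

*Proof.* Repeat the proof of Theorem 4.1 with semi-graphoid derivability in place of $\vdash$, choosing $x$ and $y$ as follows. Take $x\in A-U$. Since $XYZ=S$ and $Z\subseteq U$, we may assume $x\in X$ by symmetry. Take any $y\in Y-U$.

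Since $U-Z\subseteq XY$, weak union gives $I(X-U,Y-U|U)$, and decomposition gives $I(x,y|U)$. Since $x\in A-U$, only the second case of Lemma 3.4 occurs, and that case uses only semi-graphoid axioms. $\square$

## 7 Semi-Lattice Inclusion and Falsification

Finally, we recover the lattice-theoretic results [9, Theorem 3.8 and Corollary 10.1]. The *semi-lattice* of $c=I(A,B|C)$ is
$$\mathcal L(c)=\{U\subseteq S : C\subseteq U,\ A\not\subseteq U,\ B\not\subseteq U\},$$
and $\mathcal L(\mathcal C)$ is the union of the semi-lattices of the members of $\mathcal C$. By Lemma 3.2, $U\in\mathcal L(c)$ exactly when $P_U$ violates $c$. Thus every $U\in\mathcal L(c)-\mathcal L(\mathcal C)$ gives a counterexample to $\mathcal C\models c$. This is the lattice-exclusion criterion.

**Corollary 7.1.** *$\mathcal C\vdash c$ if and only if $\mathcal L(c)\subseteq\mathcal L(\mathcal C)$.*

*Proof.* If $\mathcal C\nvdash c$, Theorem 4.1 supplies a set in $\mathcal L(c)-\mathcal L(\mathcal C)$. Conversely, let $\mathcal C\vdash c$ and $U\notin\mathcal L(\mathcal C)$. Enlarging a statement can only shrink its semi-lattice, so $P_U$ satisfies all enlargements of members of $\mathcal C$. By Proposition 5.2 it satisfies $c$, that is, $U\notin\mathcal L(c)$. $\square$

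**Example 7.2.** Let $S=\{a,x,y\}$, $\mathcal C=\{I(a,x|y),\,I(a,y|x)\}$, and $c=I(a,xy|\emptyset)$. Then $\emptyset\in\mathcal L(c)-\mathcal L(\mathcal C)$, so $\mathcal C\nvdash c$. The residuals $c_x$ and $c_y$ belong to $\mathcal C$, and every other residual at a nonempty set has an empty side. The proof of Theorem 4.1 therefore selects $U=\emptyset$, and its countermodel makes all three variables copies of one coin. The selected residual is not elementary, and the proof does not need it to be.

## 8 Conclusion

Completeness of $\mathcal A$ follows from one maximal choice and a four-step derivation. The simplification comes from working with residuals, which removes the passage to elementary statements and back. The same argument gives completeness of the semi-graphoid axioms for saturated antecedents. Entropy is needed only on the soundness side, where two identities cover the stable case, the saturated case, and the remaining direction of the semi-lattice characterization.

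## References

[1] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[2] P. de Waal and L. C. van der Gaag. Stable independence and complexity of representation. In *Proc. 20th Conference on Uncertainty in Artificial Intelligence*, pages 112–119, 2004.

[3] D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, 21(4):2001–2021, 1993.

[4] M. Gyssens, M. Niepert, and D. Van Gucht. On the completeness of the semigraphoid axioms for deriving arbitrary from saturated conditional independence statements. *Information Processing Letters*, 114(11):628–633, 2014.

[5] B. Kenig and D. Suciu. Integrity constraints revisited: from exact to approximate implication. *Logical Methods in Computer Science*, 18(1), 2022. arXiv:1812.09987.

[6] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6), 2023.

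[7] F. Matúš. Ascending and descending conditional independence relations. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, 1992.

[8] M. Niepert, M. Gyssens, B. Sayrafi, and D. Van Gucht. On the conditional independence implication problem: a lattice-theoretic approach. *Artificial Intelligence*, 202:29–51, 2013.

[9] M. Niepert, D. Van Gucht, and M. Gyssens. On the conditional independence implication problem: a lattice-theoretic approach. In *Proc. 24th Conference on Uncertainty in Artificial Intelligence*, pages 435–443, 2008. arXiv:0810.5717.

[10] M. Niepert, D. Van Gucht, and M. Gyssens. Logical and algorithmic properties of stable conditional independence. *International Journal of Approximate Reasoning*, 51(5):531–543, 2010.

[11] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

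[12] Y. Sagiv, C. Delobel, D. S. Parker, and R. Fagin. An equivalence between relational database dependencies and a fragment of propositional logic. *Journal of the ACM*, 28(3):435–453, 1981.

[13] M. Studený. Multiinformation and the problem of characterization of conditional independence relations. *Problems of Control and Information Theory*, 18:3–16, 1989.

[14] M. Studený. Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, 1992.
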